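# Higher-order Jackson-type inequalities for neural networks with a trained partition-based distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Rong and Xu proved a first-order Jackson-type inequality for sigmoidal networks on $[0,1]^d$, $d\ge2$, that read their input through a distance measured along a path visiting all cells of a grid. We ask what is gained when this path is chosen for the target. The grid may be arbitrarily fine, and only the $n$ neurons are counted. For targets with $k\le d$ outputs and Hölder smoothness $s\ge1$, every bounded sigmoidal function gives the uniform rate $n^{-\mu}$, where

$$\mu=\min\Big\{\frac{s}{d+(s-1)(k-1)},\ \frac1k\Big\}.$$

For the Heaviside function this is the exact worst-case order, also at the transition $s=d-k+1$. In particular, scalar targets satisfy a Jackson-type inequality of order $d$. For the Heaviside function we also show that a continuous scalar target has error $O(1/n)$ if and only if its Kronrod variation is finite.

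**Keywords:** Neural networks; Jackson-type inequality; Partition-based distance; Saturation; Kronrod variation

## 1. Introduction

A feed-forward neural network with one hidden layer computes a function

$$c_0+\sum_{i=1}^{n-1}c_i\,\sigma(a_i\cdot x+b_i),\qquad x\in\mathbf I^d:=[0,1]^d. \tag{1.1}$$

The activation $\sigma$ is called sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The density of such networks is classical [1]. The complexity problem, which relates the error to the number of neurons, is studied for example in [2,3].

A Jackson-type inequality answers the complexity problem in terms of a modulus of smoothness. Chen [4] obtained one for $d=1$ and all bounded sigmoidal functions. To pass to $d\ge2$, Lin, Rong and Xu [5] numbered the cells of a grid along a back-and-forth path and replaced the inner products in (1.1) by a distance measured along that path. They proved the bound $C\omega(f,n^{-1/d})$, where $\omega$ is the first-order modulus. Lin, Zeng and Zhang [6] carried the distance over to Voronoi partitions and used it for learning. Schmidt-Hieber [7] used the Lebesgue curve in a similar way and noted the difficulty of exploiting smoothness above one.

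In these works the path does not depend on the target. Yet the distance in [5] makes sense for any numbering in which consecutive cells are adjacent. This raises our question: *how well do these networks approximate when the numbering is trained too?*

We allow arbitrarily fine grids, so we are counting neurons and not the storage needed for the path. The path can then carry an unlimited amount of information, and parameter counting gives no lower bound. The remaining obstruction is geometric, because a stretch of the path is a connected set. Our results are as follows.

- For the Heaviside function, approximation is equivalent to covering the cube by connected sets on which the target is almost constant (Theorem 1).
- We solve this covering problem for Hölder classes of maps into $\mathbf R^k$, and obtain the rate in the abstract (Theorem 2). Thus one path can serve $k$ sufficiently smooth functions at the rate $n^{-1/k}$. A path fixed in advance cannot beat $n^{-1/d}$ with the Heaviside function, even on linear targets.
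- We identify the quantity that governs the saturation rate $n^{-1/k}$ (Theorem 3).

The upper bounds hold for all bounded sigmoidal functions. The lower bounds are proved for the Heaviside function, and in part for piecewise polynomial activations.

Paths adapted to data are used in image processing and visualization [8,9], and the spanning-tree device in Section 2 comes from the planar constructions in [8,10]. The average number of components of a level set was studied by Kronrod [11], Vitushkin [12] and Yomdin [13], who proved its finiteness under smoothness assumptions.

The closest quantitative result that we know is due to Buhovsky et al. [14]. They bound the number of persistence bars longer than $\varepsilon$ by $O(\varepsilon^{-d/s})$. For $k=1$ this leads to the same exponent as ours, with a logarithmic loss at $s=d$. For vector-valued targets, applying their coarse nodal count near each value gives $O(\varepsilon^{-k-d/s})$ connected sets. We prove that the exact order is

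$$\varepsilon^{-\max\{k,\ k-1+(d-k+1)/s\}}.$$

To our knowledge, this estimate and the approximation theorems for trained paths are new. Our local analysis follows Yomdin's method of near-critical values [13,15]. The transition occurs at the smoothness found by Bates [16] for Sard's theorem.

The paper is organized as follows. Section 2 constructs the paths and the networks. Section 3 states and proves the main results. Section 4 works out two examples, and Section 5 concludes.

## 2. Construction of neural networks

Throughout, $d\ge2$, $1\le k\le d$, and $|\cdot|$ is the Euclidean norm. We write $\theta$ for the Heaviside function, the indicator of $[0,\infty)$.

Divide $\mathbf I^d$ into $N^d$ closed *cells* of side $1/N$. An *order* $\pi$ is a numbering $J_1,\dots,J_{N^d}$ of the cells such that $0\in J_1$ and consecutive cells share a facet. Let $\mathbf x_l$ be the center of $J_l$, and let $l(x)$ be the least index with $x\in J_{l(x)}$. The partition-based distance of [5] from $\mathbf x_1$ to $x$ is

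$$\overline d_\pi(x)=\frac{l(x)-1}{N}+|x-\mathbf x_{l(x)}|. \tag{2.1}$$

The associated networks with $k$ outputs are

$$\mathcal N(x)=c_0+\sum_{i=1}^{n-1}c_i\,\sigma\big(a_i(\overline d_\pi(x)-\overline d_\pi(v_i))\big),
\qquad c_i\in\mathbf R^k,\ a_i\in\mathbf R,\ v_i\in\mathbf I^d. \tag{2.2}$$

For $k=1$ and the back-and-forth order, these are the networks used in [5].

A *run* is a set of consecutively numbered cells. When $N$ is even, we group the cells into *blocks* of side $2/N$. Two blocks are adjacent if they share a facet, and connectedness of a family of blocks refers to this adjacency.

**Lemma 1.** *Let $N$ be even, and let the blocks be partitioned into at most $n$ connected families, called regions. Then some order splits into at most $2n-1$ runs, each contained in one region.*

**Proof.** Fix a Hamiltonian cycle of the cube graph $\{0,1\}^d$, for instance the Gray code. At each vertex of a facet, at most one cycle edge leaves that facet. Hence each facet contains at least $2^{d-2}\ge d-1$ cycle edges. Each edge lies in exactly $d-1$ facets. By Hall's theorem, we can assign to each facet a cycle edge contained in it, with different edges for different facets.

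Copy this cycle and this assignment to the $2^d$ cells of every block, so that adjacent blocks carry mirror images. This is done by reversing the $i$th coordinate in the blocks whose $i$th grid index is odd.

Take a spanning tree of each region, and join these trees by at most $n-1$ edges into a spanning tree of all blocks. Process its edges one at a time. For two blocks joined by a tree edge, let $uv$ and $u'v'$ be the mirror edges assigned to their common facet. Replace them by $uu'$ and $vv'$. Both edges are still present, since different facets use different edges. They lie on different cycles, since the processed edges form a forest. Thus each replacement merges two cycles.

We end with one cycle through all cells, which changes region at most $2(n-1)$ times. Numbering it from the corner cell gives the order. $\square$

Suppose that an order is split into $m$ runs, starting at $1=l_1<\dots<l_m$, and that a vector $\gamma_i$ is attached to the $i$th run. As in [4,5], we use the telescoping network

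$$\mathcal N_a(x)=\gamma_1+\sum_{i=2}^m(\gamma_i-\gamma_{i-1})\,\sigma\big(a(\overline d_\pi(x)-\overline d_\pi(\mathbf x_{l_i}))\big). \tag{2.3}$$

It spends one neuron per run instead of one per cell.

## 3. Main results

For a continuous map $F:\mathbf I^d\to\mathbf R^k$, let $\|F\|=\sup|F|$. The modulus of smoothness of order $r$ is

$$\omega_r(F,t)=\sup\Big\{\Big|\sum_{j=0}^r(-1)^j\binom rjF(x+jz)\Big| : |z|\le t,\ \ x,\,x+rz\in\mathbf I^d\Big\},$$

and $\omega=\omega_1$. Define

$$E^\sigma_{n,N}(F)=\inf\|F-\mathcal N\|,\qquad E_n^\sigma(F)=\inf_N E^\sigma_{n,N}(F),$$

where the first infimum is over all orders of the $N^d$ cells and all networks (2.2).

Let $\kappa_n(F)$ be the infimum of those $\varepsilon$ for which $\mathbf I^d$ is a union of $n$ connected sets, on each of which $F$ stays within $\varepsilon$ of a constant vector. The sets may be taken closed.

The letters $C,c$ denote positive constants that depend only on $d$, $k$, $\|\sigma\|:=\sup|\sigma|$ and the smoothness parameter, when there is one.

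### 3.1. A direct and an inverse inequality

**Theorem 1.** *Let $F\in C(\mathbf I^d,\mathbf R^k)$. If $\sigma$ is a bounded sigmoidal function and $N$ is even, then*

$$E^\sigma_{2n,N}(F)\le C\big(\kappa_n(F)+\omega(F,1/N)\big). \tag{3.1}$$

*In particular, $E^\sigma_{2n}(F)\le C\kappa_n(F)$. Conversely, with $M=1+2^d(d+2)$,*

$$\kappa_{Mn}(F)\le E^\theta_n(F). \tag{3.2}$$

**Proof.** Let $\varepsilon>\kappa_n(F)$. Choose a cover by connected sets $A_1,\dots,A_n$ and vectors $y_i$ with $|F-y_i|\le\varepsilon$ on $A_i$. Put $\eta=\varepsilon+\omega(F,2\sqrt d/N)$.

Let $\mathcal A_i$ be the family of blocks meeting $A_i$. It is connected, because $A_i$ is connected and the blocks containing any given point form a connected family. We have $|F-y_i|\le\eta$ on these blocks.

The families $\mathcal A_i$ may overlap. We separate them by a coloring argument of the kind used in connected clustering [17]. For $z\in\mathbf Z^k$, form the union of those $\mathcal A_i$ with $y_i\in2\eta(z+[0,1)^k)$. Call its components *clusters*, and give them the color $z \bmod 2$. There are at most $n$ clusters in all. On a cluster belonging to $z$, the values of $F$ lie in $2\eta(z+[-\frac12,\frac32)^k)$. Hence distinct clusters of the same color have no common block, and $F$ varies by at most $4\sqrt k\,\eta$ on each cluster.

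Process the $2^k$ colors in turn. A cluster containing no previously assigned block becomes a new region. In any other cluster, each component of the unassigned part is adjacent to a previously assigned block of that cluster, and we add it to the region of that block.

This produces a partition into at most $n$ connected regions. For each region, fix a value of $F$ on its founding cluster. Each color increases the largest deviation from that value by at most $4\sqrt k\,\eta$. So on every region $F$ stays within $\rho:=2^{k+2}\sqrt k\,\eta$ of a constant.

By Lemma 1 there is an order with at most $2n-1$ runs, and there are vectors $\gamma_i$ with $|F-\gamma_i|\le\rho$ on the $i$th run. Consecutive runs touch, so $|\gamma_i-\gamma_{i-1}|\le2\rho$.

Consider (2.3). Given $x$, let $l'\in\{1,\dots,N^d\}$ be nearest to $t=N\overline d_\pi(x)+1$, and let $J_{l'}$ belong to the $i$th run. Since $0\le t-l(x)\le\sqrt d/2$, we have $|x-\mathbf x_{l'}|\le2\sqrt d/N$. Moreover, $t-l_j\ge\frac12$ for $j<i$, and $t-l_j\le-\frac12$ for $j>i$. Therefore, uniformly in $x$ as $a\to\infty$,

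$$|\mathcal N_a(x)-\gamma_i|\le2(1+\|\sigma\|)\rho+o(1).$$

Also $|F(x)-\gamma_i|\le\rho+\omega(F,2\sqrt d/N)$. Letting $\varepsilon\downarrow\kappa_n(F)$ and using the subadditivity of $\omega$ gives (3.1).

For the converse, fix any order. For an interval $T\subset\mathbf R$, let $A_T$ be the closure of the set of points $x$ that are interior to a cell and satisfy $\overline d_\pi(x)\in T$. We claim that

$$A_T\text{ is a union of at most }M\text{ connected sets.} \tag{3.3}$$

Inside $J_l$, the distance takes values in $T_l=[(l-1)/N,\ (l-1+\sqrt d/2)/N]$. The cells with $T_l\subset T$ form a run, so their union is connected. Any other $T_l$ meeting $T$ contains an endpoint of $T$, and there are at most $d+2$ such indices.

Split each of these remaining cells into $2^d$ orthants about its center. In one orthant, the interior points of the cell with $\overline d_\pi(x)\in T$ form a connected set, since squaring the coordinates of $x-\mathbf x_l$ maps it homeomorphically onto a convex set. This proves (3.3).

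A Heaviside network (2.2) equals $g\circ\overline d_\pi$, where $g$ is constant on each of at most $n$ intervals partitioning $\mathbf R$. The corresponding sets $A_T$ cover $\mathbf I^d$. By continuity, $F$ stays within $\|F-\mathcal N\|$ of a constant on each of them. Thus (3.2) follows from (3.3). $\square$

### 3.2. The exact rate for smooth targets

For $s\ge1$, write $s=q+\alpha$ with $q$ an integer and $0<\alpha\le1$. Let $W^s$ consist of the maps $F\in C^q(\mathbf I^d,\mathbf R^k)$ whose components have all derivatives of order at most $q$ bounded by $1$, and all derivatives of order $q$ Hölder continuous with exponent $\alpha$ and constant $1$. Put

$$s_0=d-k+1,\qquad \mu=\min\Big\{\frac{s}{d+(s-1)(k-1)},\ \frac1k\Big\}.$$

The first term is the minimum exactly when $s\le s_0$.

**Theorem 2.** *Let $s\ge1$, let $\sigma$ be a bounded sigmoidal function, and let $N$ be even. Then*

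$$\sup_{F\in W^s}E^\sigma_{n,N}(F)\le C\big(n^{-\mu}+N^{-1}\big). \tag{3.4}$$

*For the Heaviside function and every $N$,*

$$\sup_{F\in W^s}E^\theta_{n,N}(F)\ge c\big(n^{-\mu}+N^{-1}\big).$$

*Moreover, $\sup_{F\in W^s}E_n^\theta(F)$ and $\sup_{F\in W^s}\kappa_n(F)$ both lie between $cn^{-\mu}$ and $Cn^{-\mu}$.*

We use three standard facts about semialgebraic sets; see [18] and [15, Chapters 4 and 5]. *Bounded complexity* means that the number and the degrees of the defining polynomials are bounded. The resulting bounds do not depend on the coefficients.

- **(S1)** A set of bounded complexity has boundedly many components. Its boundary, and its image under a polynomial map of bounded degree, have bounded complexity. The boundary of a semialgebraic subset of $\mathbf R^k$ has dimension less than $k$.
- **(S2)** If $X$ has bounded complexity and $p$ is a polynomial map of bounded degree into $\mathbf R^k$, then $p(X)=p(X')$ for some $X'\subset X$ of bounded complexity and dimension at most $k$.
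- **(S3)** A set of bounded complexity and dimension at most $j$, lying in a fixed ball, can be covered by $Ct^{-j}$ balls of radius $t$, for $0<t\le1$.

Let $s>1$ and $F\in W^s$. To remove the boundary of the cube from the argument, put

$$G=F\circ\Psi,\qquad \Psi(u)=\big(\sin^2(\pi u_1/2),\dots,\sin^2(\pi u_d/2)\big),\quad u\in\mathbf R^d.$$

Then $\Psi(\mathbf R^d)=\Psi(\mathbf I^d)=\mathbf I^d$, and $G$ has bounded Hölder norm of order $s$ on $\mathbf R^d$.

For a closed cube $Q$ of side $H\le1$, let $Q^*$ be the concentric cube of side $3H$. Let $P$ be the Taylor polynomial of $G$ of degree $q$ at the center. There is a constant $L\ge1$ such that, on $Q^*$,

$$|G-P|\le LH^s,\qquad \|DG-DP\|\le LH^{s-1},\qquad \|DG\|,\ \|DP\|\le L, \tag{3.5}$$

with operator norms for matrices.

Let $\Delta_G$ be the Euclidean norm of the vector of $k\times k$ minors of $DG$. It equals the product of the $k$ singular values of $DG$. Define

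$$\Sigma_Q=\{u\in Q^*:\Delta_G(u)\le9L^kH^{s-1}\},\qquad
Y_Q=\{y:\operatorname{dist}(y,G(\Sigma_Q))\le3LH^s\}.$$

We call $Q$ *critical* if $\Sigma_Q\neq\emptyset$. Otherwise $Y_Q$ is empty.

**Lemma 2.** *Let $y\in\mathbf R^k$, $0<\varepsilon\le H^s$, and $X=\{u\in Q:|G(u)-y|\le\varepsilon\}$.*

*(a) The set $X$ meets at most $C$ components of $\{|G-y|\le3LH^s\}$.*

*(b) If $y\notin Y_Q$, then $X$ meets at most $C$ components of $\{|G-y|\le\varepsilon\}$, and each of them meets $G^{-1}(y)$.*

**Proof.** The set $U=\{u\in Q:|P(u)-y|\le2LH^s\}$ contains $X$ and has at most $C$ components by (S1). On $U$ we have $|G-y|\le3LH^s$. This gives (a).

If $y\notin Y_Q$, the compact set $U^*=\{u\in Q^*:|G(u)-y|\le3LH^s\}$ misses $\Sigma_Q$. On $U^*$, the least singular value of $DG$ therefore exceeds $9LH^{s-1}$, and that of $DP$ exceeds $8LH^{s-1}$. So the right inverse $R=DP^{\mathsf T}(DP\,DP^{\mathsf T})^{-1}$ satisfies $\|R\|\le(8LH^{s-1})^{-1}$ there. Consider

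$$u'(\tau)=-R(u(\tau))\,\big(G(u(\tau))-y\big),\qquad u(0)\in U.$$

The vector field is $C^1$ near $U^*$. While the solution is in $U^*$, the residual $e=G(u)-y$ satisfies $e'=-e-(DG-DP)Re$. Hence

$$|e(\tau)|\le|e(0)|\exp(-7\tau/8),\qquad
\int|u'|\,d\tau\le\frac87\cdot\frac{3LH^s}{8LH^{s-1}}<H.$$

Thus the solution never leaves $U^*$. It converges, uniformly in the initial point, to a point of $G^{-1}(y)$. The limit defines a continuous map $\varphi:U\to G^{-1}(y)$, so $\varphi(U)$ has at most $C$ components. Each $u\in X$ is joined to $\varphi(u)$ by its trajectory, on which $|G-y|\le\varepsilon$. This proves (b). $\square$

**Lemma 3.** *(a) For each $B>0$, the $3LH^s$-neighborhood of $G(\{u\in Q^*:\Delta_G(u)\le BH^{s-1}\})$ has volume at most $C_BH^{s+k-1}$.*

*(b) There is an integer $\Lambda\ge2$, depending only on $d,k,s$, with the following property. If all $\Lambda^d$ equal subcubes of $Q$ are critical, then $\Delta_G\le CH^{s-1}$ on $Q$.*

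**Proof.** Put $t=H^{s-1}\le1$. By (3.5), corresponding minors of $DG$ and $DP$ differ by at most $Ct$ on $Q^*$.

(a) Let $z$ be the center of $Q$, and put $p(v)=(P(z+Hv)-P(z))/H$. After translation by $-P(z)$ and division by $H$, the set in question lies in the $4Lt$-neighborhood of

$$S=p\big(\{v\in[-\tfrac32,\tfrac32]^d:\Delta_p(v)\le(B+C)t\}\big).$$

By (S2), $S=p(X')$, where $X'$ has bounded complexity and dimension at most $k$, and $\Delta_p\le(B+C)t$ on $X'$. By (S3), the $k$-dimensional Hausdorff measure of $X'$ is at most $C$. The Jacobian of $p$ along any $k$-plane is at most $\Delta_p$, so the area formula gives $\operatorname{vol}S\le C_Bt$.

The rest of the neighborhood is within $4Lt$ of $\partial S$. The set $S$ lies in a fixed ball, so by (S1) and (S3) this part has volume at most $Ct^{1-k}t^k=Ct$. Scaling back multiplies volumes by $H^k$.

(b) Every minor $\psi$ of $DP$ is a polynomial of bounded degree. Hence $\max_{Q^*}|\nabla\psi|\le CH^{-1}\max_Q|\psi|$. For a subcube $Q'$ we have $\Sigma_{Q'}\subset\Sigma_Q$. So the hypothesis puts every point of $Q$ within $2\sqrt d\,H/\Lambda$ of $\Sigma_Q$, where $|\psi|\le Ct$. Consequently

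$$\max_Q|\psi|\le Ct+\frac C\Lambda\max_Q|\psi|.$$

Taking $\Lambda\ge2C$ proves (b). $\square$

**Proof of Theorem 2.** For (3.4) it suffices, by Theorem 1, to show that $\kappa_n(F)\le Cn^{-\mu}$. If $s=1$ or $k=d$, then $\mu=1/d$ and a partition into equal cubes does this. Since $W^s\subset CW^{s_0}$ for $s>s_0$, only the range $1<s\le s_0$ remains. Steps 1 and 2 below are valid for every $s>1$.

*Step 1: reduction to an integral.* Let $h=\Lambda^{-j}$ with $j\ge1$, and let $\varepsilon=h^s$. Let $b_\varepsilon(y)$ be the number of components of $\{x\in\mathbf I^d:|F(x)-y|\le3L\varepsilon\}$ that meet $\{|F-y|\le\varepsilon\}$.

As $y$ ranges over any translate of the lattice $(\varepsilon/\sqrt k)\mathbf Z^k$, these components cover $\mathbf I^d$. Averaging over translates shows that, for every integrable $w\ge b_\varepsilon$,

$$\kappa_n(F)\le3L\varepsilon\qquad\text{whenever}\qquad n\ge(\sqrt k/\varepsilon)^k\int_{\mathbf R^k}w. \tag{3.6}$$

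*Step 2: a subdivision depending on $y$.* Consider the tree of cubes obtained from $\mathbf I^d$ by repeated division into $\Lambda^d$ equal children. Write $H_Q$ for the side of $Q$ and $\widehat Q$ for its parent. The parent of a critical cube is critical. Call a cube *flat* if all its children are critical.

If $Q$ is flat, let $Z_Q$ be the closed $3LH_Q^s$-neighborhood of $G(Q)$. Otherwise let $Z_Q=Y_Q$. In both cases Lemma 3 gives

$$\operatorname{vol}Z_Q\le CH_Q^{s+k-1}=CH_Q^{\,d}\,H_Q^{\,s-s_0}. \tag{3.7}$$

Fix $y$. Starting from $\mathbf I^d$, subdivide $Q$ whenever $H_Q>h$ and either $Q$ is flat or $y\in Y_Q$. The terminal cubes cover $\mathbf I^d$. Apply Lemma 2(a) to those of side $h$, and Lemma 2(b) to the others. Since $\Psi$ maps connected sets to connected subsets of $\mathbf I^d$, each terminal cube accounts for at most $C$ of the components counted by $b_\varepsilon(y)$. It accounts for none unless $\operatorname{dist}(y,G(Q))\le\varepsilon$.

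If a terminal cube $Q\ne\mathbf I^d$ does contribute, then $\widehat Q$ is critical and $y\in Z_{\widehat Q}$. Moreover, $Q$ either has side $h$ or is not flat. Let $\mathcal T$ be the family of non-flat cubes with a critical parent. This family does not depend on $y$, and

$$b_\varepsilon\le w_h:=C\Big(\mathbf 1_{\{|y|\le\sqrt k+1\}}+\sum_{Q\in\mathcal T,\ H_Q>h}\mathbf 1_{Z_{\widehat Q}}+\sum_{H_Q=h}\mathbf 1_{Z_{\widehat Q}}\Big). \tag{3.8}$$

*Step 3: a packing estimate.* Let $\mathcal M$ be the family of non-critical cubes with a critical parent. No member of $\mathcal M$ properly contains another, because all ancestors of a critical cube are critical. So their volumes sum to at most $1$. A cube in $\mathcal T$ either belongs to $\mathcal M$, or is critical and has a child in $\mathcal M$. Therefore

$$\sum_{Q\in\mathcal T}H_Q^{\,d}\le1+\Lambda^d. \tag{3.9}$$

This bound covers all generations at once, which is why no logarithm appears at $s=s_0$.

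For $s\le s_0$ and $H_Q\ge h$, we have $H_Q^{s-s_0}\le h^{s-s_0}$. Thus (3.7)–(3.9) give $\int w_h\le Ch^{s-s_0}$. By (3.6),

$$\kappa_n(F)\le3Lh^s\qquad\text{whenever}\qquad n\ge Ch^{-sk+s-s_0}=Ch^{-d-(s-1)(k-1)}.$$

Choosing the smallest admissible $h$ gives $\kappa_n(F)\le Cn^{-\mu}$. The boundedly many $n$ with no admissible $h$ are covered by $\kappa_n(F)\le\sqrt k$.

*Step 4: lower bounds.* For $F(x)=(x_1,\dots,x_k)$, comparison of volumes in $\mathbf R^k$ gives

$$\kappa_n(F)\ge cn^{-1/k}. \tag{3.10}$$

Next, for a small constant $\delta>0$ and every integer $m\ge1$, the map

$$F_m(x)=\delta\Big(x_1,\dots,x_{k-1},\ m^{-s}\prod_{i=k}^d\sin(\pi mx_i)\Big)$$

belongs to $W^s$. The points with $mx_i\in\mathbf Z+\frac12$ for all $i\ge k$ form $m^{s_0}$ copies of $[0,1]^{k-1}$.

Suppose that $F_m$ stays within $\delta m^{-s}/4$ of a constant on a connected set. This set meets at most one copy, since otherwise the last component would take on it both the value $0$ and a value $\pm\delta m^{-s}$. It meets that copy in a set of diameter at most $m^{-s}/2$. A cover therefore needs at least $m^{s_0+s(k-1)}=m^{d+(s-1)(k-1)}$ such sets. Take the least $m$ for which this number exceeds $n$. Together with (3.10), this gives $\sup_{W^s}\kappa_n\ge cn^{-\mu}$, and (3.2) transfers the bound to $E_n^\theta$.

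Finally, every network (2.2) takes equal values at interior points of a cell that are symmetric about its center. Its error for $F(x)=(x_1,\dots,x_k)$ is therefore at least $1/(2N)$. $\square$

**Corollary (Jackson-type inequality).** *Let $\sigma$ be a bounded sigmoidal function, let $r$ be an integer with $1\le r\le d-k+1$, and put $h=n^{-1/(d+(r-1)(k-1))}$. Then every $F\in C(\mathbf I^d,\mathbf R^k)$ satisfies*

$$E_n^\sigma(F)\le C\big(\omega_r(F,h)+h^r\|F\|\big). \tag{3.11}$$

*In particular, every continuous scalar function satisfies*

$$E_n^\sigma(f)\le C\Big(\omega_d\big(f,n^{-1/d}\big)+\frac{\|f\|}{n}\Big).$$

*For $\sigma=\theta$, inequality (3.11) is false for every $r>d-k+1$.*

**Proof.** By the equivalence of moduli of smoothness and $K$-functionals [19], there is a map $F_h$ with

$$\|F-F_h\|+h^r\|F_h\|_{C^{r-1,1}}\le C\big(\omega_r(F,h)+h^r\|F\|\big).$$

The functional $E_n^\sigma$ is homogeneous and $1$-Lipschitz in the uniform norm. So Theorem 2 with $s=r$ gives (3.11).

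If $r>s_0$, then $h^r=o(n^{-1/k})$, and $\omega_r$ vanishes on the map in (3.10). By (3.2), this map violates (3.11). $\square$

**Remark 1.** Training is necessary for these gains. Suppose that a single order approximates each coordinate function within $\varepsilon$ by a Heaviside network (2.2). Then it approximates the identity map within $\sqrt d\,\varepsilon$ with fewer than $dn$ neurons. By (3.2) and (3.10) with $k=d$, we get $\varepsilon\ge cn^{-1/d}$.

**Remark 2.** For $k=1$ and $1\le s\le d$, the rate $n^{-s/d}$ is also optimal for every sigmoidal $\sigma$ with finitely many polynomial pieces. Suppose that a network $g\circ\overline d_\pi$ approximates $F_m$ with error less than $\delta m^{-s}/2$. The set $\{|g|>\delta m^{-s}/2\}$ consists of at most $C_\sigma n$ intervals $T$. The sets $A_T$ avoid the zeros of $F_m$, and together they meet each of its $m^d$ nodal cubes. By (3.3), $m^d\le MC_\sigma n$.

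### 3.3. Saturation

For continuous $F$, let $b(y)\in\{0,1,\dots,\infty\}$ be the number of components of $F^{-1}(y)$. This is a Borel function. Indeed, $y\mapsto F^{-1}(y)$ is upper semicontinuous, and the number of components of a compact set is lower semicontinuous in the Hausdorff metric. Put

$$V(F)=\int_{\mathbf R^k}b(y)\,dy.$$

For $k=1$ this is Kronrod's linear variation [11]. The scalar case of the next theorem is a multivariate counterpart of Kahane's characterization of bounded variation by free-knot step functions [20, Chapter 12].

**Theorem 3.** *Let $F\in C(\mathbf I^d,\mathbf R^k)$, and let $\sigma$ be a bounded sigmoidal function.*

*(a) We have $\liminf_{n\to\infty}n^{1/k}E^\theta_n(F)\ge cV(F)^{1/k}$.*

*(b) If $k=1$, then $E_n^\sigma(F)\le CV(F)/n$ for all $n$.*

*(c) If $F\in W^s$ with $s>d-k+1$, then $\limsup_{n\to\infty}n^{1/k}E_n^\sigma(F)\le CV(F)^{1/k}$.*

*Consequently, a continuous scalar function $f$ has $E_n^\theta(f)=O(1/n)$ if and only if $V(f)<\infty$, and $E_n^\theta(f)=o(1/n)$ if and only if $f$ is constant.*

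**Proof.** By Theorem 1, it suffices to prove the corresponding statements for $\kappa_n$.

(a) Put $\varepsilon_n=\kappa_n(F)+2^{-n}$, which tends to zero. Choose compact connected sets $A_{n,1},\dots,A_{n,n}$ covering the cube, with each $F(A_{n,i})$ in a ball of radius $\varepsilon_n$. Let $m_n(y)$ be the number of indices $i$ with $y\in F(A_{n,i})$. Then $\int m_n\le Cn\varepsilon_n^k$.

Two points in different components of $F^{-1}(y)$ cannot lie in a common $A_{n,i}$ for infinitely many $n$. Otherwise a Hausdorff limit of those sets would be a connected subset of $F^{-1}(y)$ containing both. Hence $\liminf m_n(y)\ge b(y)$, and Fatou's lemma gives (a).

(b) We may assume that $F$ is not constant and that $V(F)<\infty$. Put $\varepsilon=V(F)/n$. If $\varepsilon\ge\max F-\min F$, then $\kappa_n(F)\le\varepsilon$ trivially.

Otherwise, averaging gives a translate $\Gamma$ of $\varepsilon\mathbf Z$ with $\sum_{y\in\Gamma}b(y)\le n$, and $F$ takes some value in $\Gamma$. Join any $x$ by a segment to a point of $F^{-1}(\Gamma)$, and stop where $F$ first takes a value $y\in\Gamma$. On this part of the segment, $|F-y|\le\varepsilon$. So the components of $\{|F-y|\le\varepsilon\}$ that meet $F^{-1}(y)$, for $y\in\Gamma$, cover the cube. There are at most $n$ of them. Thus $\kappa_n(F)\le V(F)/n$.

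(c) We use Steps 1 and 2 of the proof of Theorem 2. Since $s>s_0$, (3.7) shows that $\sum_Q\operatorname{vol}Z_Q<\infty$, where the sum is over the whole tree. Hence all the functions $w_h$ in (3.8) are bounded by one integrable function $w$.

Let $Y^{(h)}$ be the union of the sets $Y_Q$ with $H_Q=h$. By Lemma 3(a), its volume is at most $Ch^{s-s_0}$, which tends to zero. For $y\notin Y^{(h)}$, Lemma 2(b) shows that every component counted by $b_\varepsilon(y)$ meets $F^{-1}(y)$. Therefore

$$b_\varepsilon\le b+w\mathbf 1_{Y^{(h)}},\qquad \int\big(b+w\mathbf 1_{Y^{(h)}}\big)\longrightarrow V(F)\quad(h\to0).$$

Fix $V'>V(F)$. By (3.6), for all small $h=\Lambda^{-j}$ we have $\kappa_n(F)\le3Lh^s$ whenever $n\ge k^{k/2}h^{-sk}V'$. Hence $\limsup n^{1/k}\kappa_n(F)\le C(V')^{1/k}$. Let $V'\downarrow V(F)$.

The last assertion follows from (a), (b) and the inequality $V(f)\ge\max f-\min f$. $\square$

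## 4. Examples

We illustrate the results by two examples that can be computed by hand.

The first shows the effect of training. Let $f(x)=x_1+\dots+x_d$. Its level sets are convex, so $V(f)=d$, and $E_n^\theta(f)$ has exact order $1/n$.

Now take instead an order that traverses the $N^{d-1}$ columns parallel to one axis one after another, as the back-and-forth order does. Let $e$ be the error of a Heaviside network (2.2) for this order. Symmetry within a cell gives $e\ge1/(2N)$. Along the centers of some column, the network changes value at most $nN^{1-d}$ times. It is therefore constant on $j\ge N/(1+nN^{1-d})$ consecutive centers of that column, and $e\ge(j-1)/(2N)$. Combining the two bounds,

$$e\ge\max\Big\{\frac1{2N},\ \frac1{4(1+nN^{1-d})}\Big\}\ge\frac18\,n^{-1/d}\qquad\text{for every }N.$$

So refining the grid alone does not improve the rate $n^{-1/d}$, while refining and renumbering it gives $n^{-1}$.

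The second example shows the cost of adjacency. Let $f_m(x)=\prod_{i=1}^d\sin(\pi mx_i)$. On each of the $m^d$ nodal cubes, $\log|f_m|$ is strictly concave. For $0<|y|<1$, the level set $f_m^{-1}(y)$ thus has exactly one component in each nodal cube of the same sign as $y$, namely the boundary of a convex body. Hence $V(f_m)=m^d$, and Theorem 3 gives

$$c\,m^d\le\liminf_{n\to\infty}nE_n^\theta(f_m)\le\limsup_{n\to\infty}nE_n^\theta(f_m)\le C\,m^d.$$

If the cells of a fine grid could simply be sorted by value, $n$ runs of oscillation about $2/n$ would suffice for every $m$. The factor $m^d$ comes from the requirement that consecutive cells touch.

## 5. Conclusion

We have treated the numbering behind the partition-based distance as a trainable part of the network. On sufficiently fine grids, and for every bounded sigmoidal activation, this raises the order of the Jackson-type inequality from $1$ to $d$ for one output, and to $d-k+1$ for $k$ outputs.

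For the Heaviside function these orders are best possible. The worst-case error on Hölder classes is determined up to constants in both the number of neurons and the even grid size, and the scalar saturation class consists of the continuous functions of finite Kronrod variation. We have not determined whether a particular smooth activation, such as the logistic function, allows faster rates.

## References

[1] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems 2 (1989) 303–314.

[2] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930–945.

[3] H.N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.

[4] D.B. Chen, Degree of approximation by superpositions of a sigmoidal function, Approx. Theory Appl. 9 (1993) 17–28.

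[5] S. Lin, Y. Rong, Z. Xu, Multivariate Jackson-type inequality for a new type neural network approximation, Appl. Math. Modell. (2014), doi:10.1016/j.apm.2014.05.018.

[6] S. Lin, J. Zeng, X. Zhang, Constructive neural network learning, arXiv:1605.00079.

[7] J. Schmidt-Hieber, The Kolmogorov–Arnold representation theorem revisited, Neural Networks 137 (2021) 119–126.

[8] R. Dafner, D. Cohen-Or, Y. Matias, Context-based space filling curves, Comput. Graph. Forum 19 (2000) 209–218.

[9] Feature-aware space-filling curves, preprint, arXiv:2612.46443.

[10] Y. Gabriely, E. Rimon, Spanning-tree based coverage of continuous areas by a mobile robot, Ann. Math. Artif. Intell. 31 (2001) 77–98.

[11] A.S. Kronrod, On functions of two variables, Uspekhi Mat. Nauk 5 (1950) 24–134.

[12] A.G. Vitushkin, On Multidimensional Variations, Gostekhizdat, Moscow, 1955.

[13] Y. Yomdin, Global bounds for the Betti numbers of regular fibers of differentiable mappings, Topology 24 (1985) 145–152.

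[14] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević, Coarse nodal count and topological persistence, arXiv:2206.06347.

[15] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.

[16] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993) 279–283.

[17] L. Drexler et al., Connected $k$-center and $k$-diameter clustering, in: Proceedings of ICALP 2023.

[18] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[19] H. Johnen, K. Scherer, On the equivalence of the $K$-functional and moduli of continuity and some applications, in: Lecture Notes in Math. 571, Springer, 1977, pp. 119–140.

[20] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, 1993.
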